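# INAPPROXIMABILITY OF OPTIMAL BASIS PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $A=UU^T$ of order $n$ can be preconditioned by $VV^T$, where $V$ is a basis drawn from the columns of $U$. Boman and Hendrickson conjectured that finding the basis with the smallest *support number* is NP-hard. We show that, for general rational $U$, the optimum is NP-hard to approximate within any constant. Under randomized reductions it is hard to approximate within $n^{1-\varepsilon}$.

We also determine how much extra columns and arbitrary nonnegative weights can help. With $dn$ columns, for any fixed $d>1$, it is NP-hard to achieve any fixed condition number below $(\sqrt d+1)^2/(\sqrt d-1)^2$, even when some basis has condition number one. This is exactly the value guaranteed by the algorithm of Batson, Spielman, and Srivastava. With $n+t$ columns, $\sqrt n\le t\le 2n$, their bound $O(n^2/t^2)$ cannot be improved by a factor $n^{\varepsilon}$ in polynomial time on such inputs unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our factors are not incidence matrices of graphs.

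**1. Introduction.** Many symmetric positive definite (spd) matrices come with a factorization $A=UU^T$, where $U$ has $n$ rows and more than $n$ columns. A natural preconditioner keeps some columns and discards the others. For a graph Laplacian the columns are edges, and keeping a basis gives Vaidya's spanning tree preconditioner. Boman and Hendrickson [4] developed support theory to analyze such choices for arbitrary $U$, and it was applied to maximum-weight bases in [3]. They conjectured [4, §9.2] that choosing the basis $V$ that minimizes the support number $\sigma(UU^T,VV^T)$ is NP-hard, and they pointed to approximation algorithms as a way forward. We ask how good such an algorithm can be.

The standard guarantees do not refer to the optimum. If $U$ has $O(n)$ columns, a strong rank-revealing QR factorization finds a basis with support number $O(n^2)$ [12]. If $dn$ columns may be kept and rescaled, the algorithm of Batson, Spielman, and Srivastava [2] achieves condition number
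$$\chi(d)=\left(\frac{\sqrt d+1}{\sqrt d-1}\right)^2 .$$
See [1] for versions without rescaling. One might hope to do much better when $U$ contains an excellent basis.

We show that a perfect basis, one with condition number 1, can be hidden from efficient algorithms. It is NP-hard to distinguish a factor that has one from a factor in which $dn$ rescaled columns cannot achieve $\chi(d)-\varepsilon$. Under randomized reductions, it is also hard to distinguish it from a factor in which $n+t$ rescaled columns cannot beat $n^{2-\varepsilon}/(n+t^2)$. Taking $t=0$ gives a gap of $n^{1-\varepsilon}$ for the optimal basis. Deterministic reductions give an arbitrary constant gap, which proves the conjecture.

The closest earlier hardness results concern column subset selection. Çivril and Magdon-Ismail [5] reduced exact cover to choosing columns with a large least singular value or a small condition number. Ipsen and Saibaba [14] extended this to many other criteria. These reductions select fewer columns than there are rows, and their gaps for spectral criteria are small constants. Selecting exactly $n$ vectors to minimize the trace of the inverse is hard within some constant [16]. Maximizing volume is hard within $c^n$ for some $c>1$ [7], again a constant per singular value. To our knowledge, no polynomial gap for bases and no sharp threshold for $dn$ columns has appeared. Srivastava and Trevisan [20] showed that the bound of [2] is tight, up to lower order terms, in an online model. Our results allow the algorithm to see all of $U$.

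We start from exact cover, as in [5], but replace each set by an entire orthonormal basis in general position. Using all or none of that basis is harmless, while using part of it creates small singular values. The analysis draws on Szarek's estimate for Gaussian matrices [22], the resolvent identities of Pastur and Vasilchuk [17], and Feige's set cover construction [8].

In §2 we define the problems. In §3 we describe the construction and its elementary properties. The polynomial gap is proved in §4. In §5 we give a deterministic version of the construction, which we use in §6 to locate the threshold $\chi(d)$. In §7 we treat factors with three nonzeros per column.

**2. Definitions and known bounds.** We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\|\cdot\|$ is the 2-norm. For spd matrices, the support number $\sigma(A,B)$ is the least $\tau$ with $A\preceq\tau B$, and the condition number is $\kappa(A,B)=\sigma(A,B)\sigma(B,A)$. We take both to be infinite if $A$ is spd and $B$ is singular.

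DEFINITION 2.1. *Let $U=(u_1,\dots,u_m)\in\mathbb R^{n\times m}$ have rank $n$, and let $A=UU^T$. A* basis *is a nonsingular $n\times n$ submatrix $V$ of $U$. A* weighting *is a vector $w\ge0$ in $\mathbb R^m$, and $B(w)=\sum_i w_iu_iu_i^T$. Set*
$$\sigma_*(U)=\min_{V}\sigma(A,VV^T),\qquad \kappa_j(U)=\inf\{\kappa(A,B(w)) : w\text{ has at most }j\text{ nonzeros}\}.$$

Since $VV^T\preceq A$, we have $\sigma_*(U)\ge\kappa_n(U)$. We will also use the formula $\sigma(A,VV^T)=\|V^{-1}U\|^2$ [4, Theorem 4.5]. None of these quantities changes when $U$ is multiplied on the left by a nonsingular matrix.

THEOREM 2.2 (Batson, Spielman, and Srivastava [2]). *For every $U$ and $d>1$, a weighting with at most $\lceil dn\rceil$ nonzeros and $\kappa(A,B(w))\le\chi(d)$ can be found deterministically in polynomial time.*

In particular, $\kappa_{n+t}(U)\le56\,n^2/t^2$ for $1\le t\le2n$. For $t=0$, a conjecture of Goreinov, Tyrtyshnikov, and Zamarashkin [11] is equivalent to $\sigma_*(U)\le m$. It was recently proved for $n=2$ [19], but it is open in general.

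All inputs to our computational problems are rational. An upper bound on a support number can be checked by testing a rational matrix for semidefiniteness. Hardness of distinguishing two values of the optimum therefore implies hardness of approximation.

**3. Fundamental properties of lifted set systems.** An *$(r,D)$-system* consists of $N$ ordered elements and a list of sets of $r$ elements each, such that every element lies in exactly $D$ sets. An *exact cover* is a sublist that partitions the elements.

LEMMA 3.1 (Gonzalez [10]). *Deciding whether a $(3,3)$-system has an exact cover is NP-complete.*

DEFINITION 3.2. *Given an $(r,D)$-system and a positive integer $p$, put $n=Np$ and $M=rp$. Assign $p$ coordinates of $\mathbb R^n$ to each element. For each set $S$, choose an $M\times M$ orthogonal matrix $O_S$. The* bundle *of $S$ is the $n\times M$ matrix that equals $O_S$ in the rows assigned to the elements of $S$ and is zero elsewhere. The matrix $U$ formed by all the bundles is a* $p$-lift *of the system.*

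PROPOSITION 3.3. *A lift has $Dn$ columns, all of unit length, and $UU^T=DI$. If the system has an exact cover, then $U$ contains an orthonormal basis, $\kappa_n(U)=1$, and $\sigma_*(U)=D$.*

*Proof.* The outer products of the columns in a bundle sum to the projection onto the coordinates of its set. Summing over all sets gives $DI$, and summing over an exact cover gives $I$. Every basis has $\operatorname{tr}VV^T=n$, so $\lambda_{\min}(VV^T)\le1$ and $\sigma_*(U)\ge D$. ∎

Thus, for a lift, $\kappa(A,B)$ is the ordinary condition number of $B$. When there is no exact cover, any small spanning collection of columns must split some bundle.

PROPOSITION 3.4. *Consider a lift of a $(3,3)$-system with no exact cover. Let $T$ be a collection of at most $n+p/2$ columns, of which $k_S$ lie in the bundle of $S$. If $T$ spans $\mathbb R^n$, then some $S$ satisfies*
$$p/4\le k_S\le 11p/4. \tag{3.1}$$

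*Proof.* Suppose no set satisfies (3.1), and call $S$ full if $k_S>11p/4$. If an element lies in no full set, then fewer than $3p/4$ columns of $T$ are nonzero in its $p$ rows, so $T$ does not span. If two full sets intersect, then more than $11p/2$ columns of $T$ lie in a space of dimension at most $5p$. The rank of $T$ is then less than $|T|-p/2\le n$. Hence the full sets form an exact cover, a contradiction. ∎

**4. Main hardness result.** We now choose the matrices $O_S$ at random. There are exponentially many collections of columns, so we need a very small failure probability for each one. Write $s_1\ge s_2\ge\cdots$ for singular values, and call a matrix *Gaussian* if its entries are independent standard normal variables.

LEMMA 4.1.

(i) (Szarek [22]) *There are absolute constants $c_1,C_1>0$ such that a $b\times b$ Gaussian matrix $\Gamma$ satisfies, for $1\le j\le b/2$,*
$$\Pr\{s_{b-j}(\Gamma)>C_1j/\sqrt b\}\le C_1e^{-c_1j^2}.$$

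(ii) ([6, Theorem II.13]) *An $M\times k$ Gaussian matrix $G$ with $k\le M$ satisfies, for $x>0$,*
$$\Pr\{s_k(G)<\sqrt M-\sqrt k-x\}\le e^{-x^2/2}.$$

LEMMA 4.2. *Let $p\ge2000$, $p/4\le k\le11p/4$, and $1\le j\le p/12$. Fix a subspace $\mathcal Y\subset\mathbb R^{3p}$ of dimension $k-j$. Let $P$ be the orthogonal projection onto a uniformly random subspace of dimension $k$. Except with probability $2C_1e^{-c_1j^2}$, some unit vector $y\in\mathcal Y$ has*
$$\|Py\|\le75\,C_1j/p .$$

*Proof.* Let $P$ project onto the range of a $3p\times k$ Gaussian matrix $G$. By invariance under left rotations, this range is independent of $G^TG$. By Lemma 4.1(ii), $s_k(G)\ge\sqrt p/30$ with probability at least $1/2$.

Put $b=k-j\ge p/6$, and let the columns of $Y$ be an orthonormal basis of $\mathcal Y$. Then $G^TY$ is a $k\times b$ Gaussian matrix. Let $\Gamma$ consist of its first $b$ rows. The span of the last $j+1$ right singular vectors of $\Gamma$ contains a unit vector annihilated by the other $j$ rows. Hence some unit vector $y\in\mathcal Y$ satisfies
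$$s_k(G)\,\|Py\|\le\|G^Ty\|\le s_{b-j}(\Gamma).$$

If the conclusion fails and $s_k(G)\ge\sqrt p/30$, it follows that
$$s_{b-j}(\Gamma)>2.5\,C_1j/\sqrt p\ge C_1j/\sqrt b.$$
These two events are independent, so Lemma 4.1(i) gives the result. ∎

PROPOSITION 4.3. *There is an absolute constant $c>0$ with the following property. Let $U$ be a $p$-lift of a $(3,3)$-system with no exact cover, where the $O_S$ are independent and Haar distributed. With probability at least $9/10$,*
$$\kappa_{n+t}(U)\ge\frac{c\,p^2}{n+t^2}\qquad\text{for all }0\le t\le2n.$$

*Proof.* Fix a collection $T$ of $n+t$ column indices. Let $j=\max\{t,\lceil C_2\sqrt n\rceil\}$, where $C_2\ge4$ is a large constant. If $j>p/12$, the asserted bound is at most 1 for small $c$. So assume $j\le p/12$, which also forces $p\ge2000$.

If no set satisfies (3.1), every weighting supported in $T$ gives a singular matrix. Otherwise fix such a set $S$, which depends only on $T$, and put $k=k_S$. Condition on all the bundles except that of $S$.

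Let $\mathcal N$ be the space of vectors orthogonal to the columns of $T$ outside this bundle. Its dimension is at least $k-t\ge k-j$. Write $x_S$ for the restriction of $x$ to the coordinates of $S$. If $x_S=0$ for some nonzero $x\in\mathcal N$, then $T$ does not span. Otherwise $\{x_S:x\in\mathcal N\}$ contains a subspace $\mathcal Y$ of dimension $k-j$.

The $k$ selected columns of $O_S$ span a uniformly random subspace, with projection $P$. Except with probability $2C_1e^{-c_1j^2}$, Lemma 4.2 gives a nonzero $x\in\mathcal N$ with
$$\|Px_S\|\le(75C_1j/p)\|x\|.$$
Let $w$ be any weighting supported in $T$, and let $w_{\max}$ be its largest weight in the bundle of $S$. Then
$$\lambda_{\max}(B(w))\ge w_{\max},\qquad x^TB(w)x\le w_{\max}\|Px_S\|^2.$$
Hence $\kappa(A,B(w))\ge(p/75C_1j)^2$ for all these weightings at once, and $j^2=O(n+t^2)$.

There are at most $2^{3n}$ choices of $T$. The total failure probability is at most $2^{3n}\cdot2C_1e^{-c_1C_2^2n}$, which is below $1/10$ for large $C_2$. ∎

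THEOREM 4.4 (Polynomial Gap). *Fix $0<\varepsilon<1$. There is a randomized polynomial-time reduction from an NP-complete problem to rational $n\times3n$ matrices $U$ with $UU^T=3I$ such that:*

1. *For a yes-instance, $\sigma_*(U)=3$ and $\kappa_n(U)=1$.*
2. *For a no-instance, with probability at least $2/3$,*
$$\kappa_{n+t}(U)\ge\frac{n^{2-\varepsilon}}{n+t^2}\quad\text{for all }0\le t\le2n,$$
*and in particular $\sigma_*(U)\ge n^{1-\varepsilon}$.*

*Proof.* We reduce from Lemma 3.1. By taking disjoint copies we may assume $N$ is large. Let $p=N^{\lceil3/\varepsilon\rceil}$, so that $cp^2=cn^2/N^2\ge2n^{2-\varepsilon}$. For Haar matrices, Proposition 4.3 gives twice the bound in part 2.

It remains to make the matrices rational. A Haar matrix can be generated as a sign matrix times a product of Householder reflections computed from Gaussian vectors [21]. Generate the reflection vectors to polynomially many bits. A reflection in a rational vector is rational and exactly orthogonal. In polynomial time we thus obtain rational orthogonal matrices $\tilde O_S$ that, with probability at least $9/10$, all satisfy $\|\tilde O_S-O_S\|\le1/(100n)$. We output their lift. Part 1 follows from Proposition 3.3.

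Suppose a weighting of this lift satisfies $I\preceq\tilde B(w)\preceq\kappa I$ with $\kappa\le n$. The columns have unit length, so all weights are at most $\kappa$. Replacing $\tilde O_S$ by $O_S$ changes the contribution of each bundle by at most $2/100$ in norm. Each coordinate belongs to three bundles, so $\|\tilde B(w)-B(w)\|\le6/100$. Thus $B(w)$ has condition number at most $2\kappa$, and part 2 follows. ∎

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\sigma_*$ within $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$. For $t\ge\sqrt n$, part 2 matches Theorem 2.2 up to a factor $O(n^\varepsilon)$.

We remark that $U/\sqrt3$ has orthonormal rows. So, under the same assumption, the largest least singular value among the $n\times n$ submatrices of a matrix with $n$ orthonormal rows cannot be approximated within $n^{1/2-\varepsilon}$.

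**5. Lifts of constant size.** When the condition number of interest is a constant, resolvents can be replaced by polynomials of constant degree. These see only a bounded part of the set system. A fixed finite supply of orthogonal matrices then serves for all inputs.

Let $I(S)$ index the columns in the bundle of $S$. Given a weighting, put
$$X_S=\sum_{i\in I(S)}w_iu_iu_i^T,\qquad B=B(w)=\sum_SX_S.$$
Let $\Pi_e$ project onto the coordinates of the element $e$. For an $n\times n$ matrix $P$, let $\tau_S(P)$ be the average of its $M$ diagonal entries in the coordinates of $S$.

The identities below are block versions of those used for sums of randomly rotated matrices [17]. We need them to hold for all weightings simultaneously.

PROPOSITION 5.1. *Fix $r$, $D$, $K>1$, $\xi>0$, and a finite set $\mathcal Z\subset\mathbb R\setminus[1,K]$. There are an integer $p$ and a deterministic polynomial-time algorithm that turns any $(r,D)$-system into a rational $p$-lift with the following property.*

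*Suppose $I\preceq B(w)\preceq KI$ and $z\in\mathcal Z$. For any set $S$, put $G=(zI-B)^{-1}$, $g=\tau_S(G)$, and $\rho=\tau_S(X_SG)$. Then*
$$\bigl|g\,\tau_S(X_SG\Pi_e)-\rho\,\tau_S(G\Pi_e)\bigr|\le\xi\qquad(e\in S), \tag{5.1}$$
$$\frac1M\sum_{i\in I(S)}\bigl|(1+\rho-gw_i)\,u_i^TGu_i-g\bigr|\le\xi. \tag{5.2}$$

*Proof.* Constants in this proof depend on the fixed parameters, but not on $p$ or $N$.

*Reduction to polynomials.* Write $\tau=\tau_S$, $X=X_S$, $z_0=(K+1)/2$, and $H=B-z_0I$. For signs $\zeta_i=\pm1$, let $Z=\sum_{i\in I(S)}\zeta_iu_iu_i^T$. Define
$$\Phi_j(Y)=\sum_{a+b=j}\bigl[\tau(H^a)\tau(XH^bY)-\tau(H^aX)\tau(H^bY)\bigr],$$
$$\Psi_j=\Phi_j(Z)+\tau(H^{j+1})\tau(Z)-\tau(H^{j+1}Z).$$
If $I\preceq B\preceq KI$, then $w\in[0,K]^m$ and $\|H\|\le(K-1)/2<|z-z_0|$. Expanding $G=\sum_{a\ge0}H^a/(z-z_0)^{a+1}$ gives
$$\sum_{j\ge0}\frac{\Phi_j(\Pi_e)}{(z-z_0)^{j+2}}=g\,\tau(XG\Pi_e)-\rho\,\tau(G\Pi_e),$$
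$$\sum_{j\ge0}\frac{\Psi_j}{(z-z_0)^{j+2}}=\frac1M\sum_{i\in I(S)}\zeta_i\bigl[g-(1+\rho-gw_i)\,u_i^TGu_i\bigr].$$
For suitable signs, the last expression is the left side of (5.2). The numerators are at most $3K(j+1)((K-1)/2)^j$ in magnitude, so both series converge uniformly. Hence there are constants $J$ and $\xi'>0$ for which it suffices to ensure
$$|\Phi_j(\Pi_e)|\le\xi',\qquad|\Psi_j|\le\xi'\qquad(j<J) \tag{5.3}$$
for all $S$, all $e\in S$, all signs, and all $w\in[0,K]^m$. From now on we assume nothing about the spectrum of $B$, apart from the automatic bound $\|B\|\le DK$.

*Locality.* Call two sets adjacent if they intersect. Since $X_{S'}X_{S''}=0$ for disjoint sets, the quantities in (5.3) involve only the sets within distance $J$ of $S$. Greedily color the sets with a constant number of colors, so that distinct sets within distance $2J$ get different colors. We will choose one matrix in $SO(M)$ for each color and use it for every set of that color.

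Up to relabeling, there are only a constant number of colored neighborhoods of radius $J$, counting the order of their elements. We show that independent Haar matrices work for all of them when $p$ is large.

*Expectations.* Fix a neighborhood, its weights, and the signs. For coordinates $\mu,\nu$ of $S$, let $\Omega_{\mu\nu}=\mathbf e_\mu\mathbf e_\nu^T-\mathbf e_\nu\mathbf e_\mu^T$. For any matrices $P$ and $Q$,
$$\frac1{M^2}\sum_{\mu,\nu}(P\Omega_{\mu\nu}Q)_{\mu\nu}=\tau(P)\tau(Q)-\frac1{M^2}\sum_{\mu,\nu}P_{\mu\nu}Q_{\mu\nu}. \tag{5.4}$$
The last term is at most $\|P\|\|Q\|/M$ in magnitude.

Rotate the bundle of $S$ by $\exp(s\Omega)$, where $\Omega=\Omega_{\mu\nu}$. No other set in the neighborhood has its color, so the joint distribution is unchanged. At $s=0$, the derivative of $H$ is $\Omega X-X\Omega$, and the derivative of $Z$ is $\Omega Z-Z\Omega$. The derivatives of $(H^{j+1}\Pi_e)_{\mu\nu}$ and $(H^{j+1}Z)_{\mu\nu}$ have expectation zero. Apply the product rule, average over $\mu$ and $\nu$, and use (5.4). This gives
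$$\mathbb E\,\Phi_j(\Pi_e)=O(1/M),\qquad\mathbb E\,\Psi_j=O(1/M).$$

*Uniformity.* We use the following concentration inequality [15, Theorem 5.17]. If a function $F$ of independent Haar matrices in $SO(M)$ is $\Lambda$-Lipschitz in their joint Frobenius norm, then
$$\Pr\{|F-\mathbb EF|>x\}\le2\exp\bigl(-(M-2)x^2/24\Lambda^2\bigr).$$
For a matrix $E$ of rank at most $M$, we have $|\tau(PEQ)|\le\|P\|\|Q\|\|E\|_F/\sqrt M$. Thus $\Phi_j(\Pi_e)$ and $\Psi_j$ are $O(M^{-1/2})$-Lipschitz. For large $M$, each exceeds $\xi'/3$ in magnitude with probability at most $e^{-c'M^2}$, where $c'>0$ is a constant.

These functions are also $O(1)$-Lipschitz, in the maximum norm, in the $O(M)$ weights of the neighborhood. It therefore suffices to control them on a grid of constant spacing. The grid points, signs, and neighborhoods number $e^{O(M)}$ in all. For large $p$, a union bound gives matrices satisfying (5.3) with $2\xi'/3$ in place of $\xi'$.

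Rational matrices are dense in $SO(M)$ by the Cayley transform, so a small perturbation gives rational matrices satisfying (5.3). They do not depend on the input and are built into the algorithm. ∎

THEOREM 5.2 (Constant Gap). *For every $K>3$, it is NP-hard to distinguish $\sigma_*(U)=3$ from $\sigma_*(U)>K$. This holds for rational $n\times3n$ matrices with $UU^T=3I$ in which the number of nonzeros per row and column is bounded in terms of $K$.*

*Proof.* Apply Proposition 5.1 to a $(3,3)$-system, with $\mathcal Z=\{0\}$ and $\xi=1/(5K)$. An exact cover gives $\sigma_*(U)=3$.

Conversely, suppose a basis $V$ has $\sigma(A,VV^T)\le K$. Give its columns weight $K/3$, so that $I\preceq B\preceq KI$. Since $V$ is square, $V^T(VV^T)^{-1}V=I$. Hence each selected column has $u_i^TGu_i=-3/K$.

Let $f=k_S/M$ be the selected fraction of a bundle. Then $\rho=-f$, and each selected column contributes $3(1-f)/K$ to the sum in (5.2). Therefore $f(1-f)\le1/15$. This excludes $1/12\le f\le11/12$, so no set satisfies (3.1). By Proposition 3.4, there is an exact cover. ∎

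**6. The threshold for augmented bases.** With $dn$ columns available, a preconditioner can afford many whole bundles. We need set systems in which that strategy overloads some element. The following construction is a regular version of Feige's [8]; see [13] for related packing gaps.

LEMMA 6.1. *For every integer $L\ge1$ and every $\eta>0$, there are $r$ and $D$ such that it is NP-hard to distinguish the following two kinds of $(r,D)$-system.*

1. *There is an exact cover.*
2. *Every sublist that covers each element at most $L$ times has fewer than $\eta N/r$ sets.*

*Proof.* For some $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic [9].

Consider the following game on such a graph. One player receives a uniformly random $\ell$-tuple $x$ of edges. The other receives a tuple $y$ consisting of one random endpoint of each edge; we write $y\sim x$. The first player answers with a proper coloring $a$ of each edge separately, and the second with $b\in\{1,2,3\}^\ell$. They win if $b$ equals the restriction $\pi_{xy}(a)$ of $a$ to $y$.

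For a 3-colorable graph they can always win. For the other graphs, the winning probability is at most $1-\gamma/2$ when $\ell=1$. By Raz's parallel repetition theorem [18], it decays exponentially in $\ell$, at a rate depending only on $\gamma$. Fix $\ell$ so that it is below $\eta/L^3$.

The elements of our system are the pairs $(y,\omega)$, where $\omega$ is a map from $\{1,2,3\}^\ell$ to the $5^\ell$ tuples $x$ with $y\sim x$. The sets are
$$S_{x,a}=\{(y,\omega):y\sim x,\ \omega(\pi_{xy}(a))=x\}.$$
Each has size $r=2^\ell(5^\ell)^{3^\ell-1}$. Every $b$ has $2^\ell$ preimages under $\pi_{xy}$, so each element lies in $D=6^\ell$ sets. There are $6^\ell$ sets for each $x$, so the number of tuples $x$ is $N/r$.

A proper coloring gives answers $a(x)$ and $b(y)$ that always win. The sets $S_{x,a(x)}$ then form an exact cover, since $(y,\omega)$ lies in precisely the one with $x=\omega(b(y))$.

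Now suppose a sublist $\mathcal F$ has at least $\eta N/r$ sets and covers each element at most $L$ times. Put
$$\mathcal B_y=\{\pi_{xy}(a):y\sim x,\ S_{x,a}\in\mathcal F\}.$$
Choose $\omega$ to send each member of $\mathcal B_y$ to a tuple $x$ that produces it. Then $(y,\omega)$ is covered at least $|\mathcal B_y|$ times, so $|\mathcal B_y|\le L$.

An answer $a$ is determined by its restrictions to two complementary choices of endpoints. Hence $\mathcal F$ contains at most $L^2$ sets for each $x$, and at least a fraction $\eta/L^2$ of the tuples $x$ occur in $\mathcal F$. Let the first player answer according to a set of $\mathcal F$ whenever possible. Let the second answer uniformly from $\mathcal B_y$ when it is nonempty. They win with probability at least $\eta/L^3$, which is impossible for graphs of the second kind. ∎

The next proof examines one resolvent on each side of the spectrum. The same pair drives the algorithm of [2]. Here it limits how much each selected column can contribute.

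THEOREM 6.2 (Sharp Threshold). *Fix $d>1$ and $1<K<\chi(d)$. It is NP-hard to distinguish the following two kinds of rational factor $U$.*

1. *Some basis $V$ has $\kappa(A,VV^T)=1$.*
2. *Every weighting with at most $dn$ nonzeros has $\kappa(A,B(w))>K$.*

*The number of nonzeros per row and column of $U$ can be bounded in terms of $d$ and $K$.*

*Proof.* Choose $z^+>K$ and $0<z^-<1$ with $q=z^+/z^-<\chi(d)$. Set $\theta=(\sqrt q-1)/(\sqrt q+1)$. Then
$$d\theta^2<1,\qquad(1+\theta)^2=q(1-\theta)^2. \tag{6.1}$$
Whenever $I\preceq B\preceq KI$, the matrices
$$G^+=(z^+I-B)^{-1},\qquad G^-=(B-z^-I)^{-1}$$
have their spectra in $[1/C,C]$ for a constant $C$. In this proof, $C$ and the constants in $O(\cdot)$ depend only on $d$, $K$, and $z^\pm$.

We choose the remaining parameters in order. First take $\eta>0$ small, and put $L=\lceil C^2(z^++1)/\eta\rceil$. Next take $r$ and $D$ from Lemma 6.1. Finally, apply Proposition 5.1 with $\mathcal Z=\{z^-,z^+\}$ and $\xi=\eta/(rD)$.

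A system with an exact cover gives case 1. Suppose the system is of the second kind in Lemma 6.1, and yet some weighting with at most $dn$ nonzeros has $I\preceq B\preceq KI$. We derive a contradiction.

*An identity at each element.* Define
$$g_e=\operatorname{tr}(G^+\Pi_e)/p,\qquad h_e=\operatorname{tr}(G^-\Pi_e)/p,$$
and let $g_S=\tau_S(G^+)$ and $h_S=\tau_S(G^-)$ be their averages over $e\in S$. For $i\in I(S)$, put
$$s_i^+=\frac{u_i^TG^+u_i}{g_S},\qquad s_i^-=\frac{u_i^TG^-u_i}{h_S},\qquad R_S^\pm=\frac1M\sum_{i\in I(S)}w_is_i^\pm.$$
All the $s_i^\pm$ lie in $[C^{-2},C^2]$.

Multiply $(zI-\sum_SX_S)G=I$ by $\Pi_e$ and take traces. Only the sets containing $e$ contribute. Applying (5.1) with $G=G^+$ and with $G=-G^-$ gives
$$z^+=\frac1{g_e}+\sum_{S\ni e}R_S^++O(\eta),\qquad z^-=-\frac1{h_e}+\sum_{S\ni e}R_S^-+O(\eta), \tag{6.2}$$
where we used $rD\xi=\eta$. Since $z^+=qz^-$, we obtain
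$$\frac1{g_e}+\frac q{h_e}=\sum_{S\ni e}(qR_S^--R_S^+)+O(\eta).$$

The function $\phi(g,h)=(1/g+q/h)^{-1}$ is concave for $g,h>0$. Writing $\phi_S=\phi(g_S,h_S)$, we therefore have $\sum_{e\in S}\phi(g_e,h_e)\le r\phi_S$. Multiply the last identity by $\phi(g_e,h_e)$ and sum over $e$. This yields
$$N(1-O(\eta))\le r\sum_S\max\{\Delta_S,0\},\qquad\Delta_S=\phi_S\,(qR_S^--R_S^+). \tag{6.3}$$

*Heavy sets.* Call $S$ heavy if the average weight in its bundle is at least $\eta$. A heavy set has $R_S^+\ge\eta/C^2$. For small $\eta$, the first equation in (6.2) shows that each element lies in at most $L$ heavy sets. Hence there are fewer than $\eta N/r$ heavy sets. All weights are at most $K$, so $\Delta_S=O(1)$. The heavy sets thus contribute $O(\eta N)$ to (6.3).

*The other sets.* If $S$ is not heavy, then $R_S^\pm=O(\eta)$. Let $\epsilon_i$ be the sum of the $i$th terms of (5.2) for $z^+$ and $z^-$. The average of $\epsilon_i$ over the bundle is at most $2\xi$. For a column with $w_i>0$, put $\alpha_i=w_ig_S$ and $\beta_i=w_ih_S$. The definition of $\epsilon_i$ gives
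$$\frac1{s_i^+}+\alpha_i=1+O(\eta+\epsilon_i),\qquad s_i^-=\frac1{1+\beta_i}+O(\eta+\epsilon_i).$$
For positive $s,\alpha,\beta$, we have the two elementary inequalities
$$s+\frac{\theta^2}\alpha\ge(1+\theta)^2\Bigl(2-\frac1s-\alpha\Bigr),\qquad\frac1{1+\beta}\le(1-\theta)^2+\frac{\theta^2}\beta.$$
The first is the sum of $s+(1+\theta)^2/s\ge2(1+\theta)$ and $\theta^2/\alpha+(1+\theta)^2\alpha\ge2\theta(1+\theta)$. The second is the Cauchy–Schwarz inequality. Combining them with (6.1),
$$qs_i^--s_i^+\le\theta^2\Bigl(\frac1{\alpha_i}+\frac q{\beta_i}\Bigr)+O(\eta+\epsilon_i).$$
Now multiply by $\phi_Sw_i=(1/\alpha_i+q/\beta_i)^{-1}$, which is $O(1)$. If the bundle has $k_S$ nonzero weights, averaging over it gives
$$\Delta_S\le\frac{k_S}M\bigl(\theta^2+O(\eta)\bigr)+O(\xi).$$

There are $ND/r$ sets, and $r\sum_Sk_S/M\le dN$. Substituting both cases into (6.3) and dividing by $N$, we find
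$$1\le d\theta^2+O(\eta).$$
For small $\eta$ this contradicts (6.1). ∎

For $K>\chi(d)$ and large $n$, Theorem 2.2 always finds a weighting with at most $dn$ nonzeros and condition number at most $K$. The threshold is therefore exact. The construction also gives a statement with no complexity assumption.

COROLLARY 6.3. *For every $d>1$ and $1<K<\chi(d)$, there are factors $U$ with arbitrarily many rows, and a bounded number of nonzeros per row and column, such that every weighting with at most $dn$ nonzeros has $\kappa(A,B(w))>K$.*

*Proof.* We may assume $\gamma\le1/5$ in Lemma 6.1. Apply the reduction to disjoint copies of the complete graph on six vertices. Every 3-coloring leaves at least a fifth of their edges monochromatic. ∎

**7. Extension to three nonzeros per column.** Boman and Hendrickson close by asking about columns with three or more nonzeros [4, §12]. Three are already enough to make the optimal basis inapproximable, although our polynomial gap shrinks.

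THEOREM 7.1. *Consider rational factors with $n$ rows and at most three nonzeros per column. For every $K>4$, it is NP-hard to distinguish $\sigma_*\le4$ from $\sigma_*>K$. For every $0<\varepsilon<1/2$, distinguishing $\sigma_*\le4$ from $\sigma_*\ge n^{1/2-\varepsilon}$ is NP-hard under randomized reductions.*

*Proof.* Let $U$ be an $n\times3n$ lift from Theorem 5.2 or Theorem 4.4, with $n$ large. Write each column as $u=a_1+\dots+a_M$, where every $a_j$ has at most one nonzero. For this column, introduce new coordinate vectors $y_1,\dots,y_M$. Put $y_0=0$ and
$$c_j=y_j-y_{j-1}-a_j.$$
Replace $u$ by the columns $y_M,\ n^2c_1,\dots,n^2c_M$. The resulting matrix $U'$ has at most three nonzeros per column and at most $4n^2$ rows.

The original coordinate vectors, together with all the $c_j$, form a basis of the enlarged space. Since $y_M=u+\sum_jc_j$, in this basis
$$U'=\begin{pmatrix}U&0\\E&n^2I\end{pmatrix}.$$
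Here each row of $E$ has a single nonzero, equal to 1, and $\|E\|^2=M\le n$.

If a basis of $U'$ omits a column $n^2c_j$, comparing the two quadratic forms on the corresponding coordinate shows that its support number is at least $n^4$. Any other basis $V'$ corresponds to a basis $V$ of $U$. Let $E_V$ be the matching columns of $E$, and let $W=V^{-1}U$. Then
$$V'^{-1}U'=\begin{pmatrix}W&0\\(E-E_VW)/n^2&I\end{pmatrix}.$$
This matrix has norm at least $\|W\|$, so $\sigma_*(U')\ge\min\{\sigma_*(U),n^4\}$. If $\|W\|^2=3$, its norm is at most $\sqrt3+(1+\sqrt3)n^{-3/2}\le2$. Both assertions follow, since $n^{1-\varepsilon}\ge(4n^2)^{1/2-\varepsilon}$ for large $n$. ∎

**8. Summary and future work.** For general factors, the optimal basis problem of [4] has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. It has no $n^{1-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With $dn$ rescaled columns, the guarantee $\chi(d)$ is the best possible in polynomial time unless $\mathrm P=\mathrm{NP}$, even on inputs with a perfect basis. These results concern the selection of columns. They do not say that the linear systems are hard to solve; in a lift, $A$ is a multiple of the identity.

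Three questions remain. First, for bases of a factor with $O(n)$ columns, the best achievable ratio lies between $n^{1-\varepsilon}$ and $O(n^2)$. Any family of such factors with $\sigma_*\ge n^{1+\varepsilon}$ would refute the conjecture of [11], so a larger exponent in Theorem 4.4 at $t=0$ would have to do so too. Second, we do not know a deterministic reduction with a polynomial gap. Third, our constructions need at least three nonzeros in some columns, so they say nothing about the approximability of spanning tree preconditioners.
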